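\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Sampling for Stochastic Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We improve the convergence theorem of Bertsimas and Li for stochastic cutting planes in data-driven convex mixed-integer optimization. With $m$ integer assignments, their theorem allows $(e-1)m+1$ cuts on average, and its failure probability grows with both the number of cuts and the dimension. We give a reweighted method that needs $O(\alpha\log(em/\alpha))$ cuts on average. Here $\alpha\le m$ measures the largest set of assignments that do not cut each other off, and it need not be known. With $p_2$ continuous variables and batches of size $n=\Omega((1+p_2)/\eps^2)$, the method is $\eps$-optimal except with probability $\exp(-\Omega(n\eps^2))$. No concentration of gradients is required. A lower bound shows that its use of data is optimal up to a constant factor in the worst case, and for every $\alpha\geq2$ on pure integer problems. We also find the exact worst-case iteration count of the original algorithm, which is $m+\sqrt{\pi m/2}+O(1)$ in expectation.
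\end{abstract}

\section{Introduction}

The cutting plane method of \citet{dg} and \citet{fl} solves convex Mixed-Integer Nonlinear Optimization (MINLO) problems
\begin{equation}\label{eq:problem}
\min_{z\in\cZ,\ \theta\in\Theta} f(z,\theta)\qquad\text{subject to}\qquad g(z,\theta)\le0,
\end{equation}
with $\cZ\subset\mathbb Z^{p_1}$ and $\Theta\subset\mathbb R^{p_2}$, by replacing the nonlinear functions with a growing list of tangent planes. When $f$ is built from $N$ data points, each tangent plane costs a pass over the data.

\citet{bl} proposed to compute each plane from a fresh batch of $n\ll N$ points. Write $m=|\cZ|$ and let $K$ be the number of iterations. Their Theorem 1 states that, for a constant $J$,
\begin{equation}\label{eq:bl}
\E[K]\le(e-1)m+1,\qquad
\P(\text{error}>\eps)\le(2K+1)\exp\Big(\frac{-n\eps^2}{(2+\sqrt{p_1+p_2})^2J}\Big).
\end{equation}
The first bound is no better than enumeration, however strong the cuts are. For confidence $1-\delta$, the second asks for batches of order $(p_1+p_2)\log(m/\delta)/\eps^2$.

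In this paper we improve both bounds. Let $M$ be the concentration constant of the objective values and let $C$ be an absolute constant. For $n\ge C(1+p_2)M^2/\eps^2$, our algorithm satisfies
\begin{equation}\label{eq:ours}
\E[K]\le C\alpha\log\frac{em}{\alpha},\qquad
\P(\text{error}>\eps)\le\exp\Big(\frac{-n\eps^2}{CM^2}\Big),
\end{equation}
where $K$ counts cuts. The parameter $\alpha$ lies in $[1,m]$, so the first bound is always $O(m)$ and can be as small as $O(\log m)$. The second contains neither $K$ nor a dimension. For risk minimization with Lipschitz losses, the condition on $n$ is dimension-free as well.

We then show that the worst-case number of data evaluations needed for \eqref{eq:problem} is
\[
\Theta\big(mM^2(p_2+\log(1/\delta))/\eps^2\big),
\]
and that for pure integer problems with parameter $\alpha\ge2$ it is $\Theta\big(\alpha M^2\log(m/(\alpha\delta))/\eps^2\big)$. Our algorithm attains both rates. A change of algorithm is necessary for this: we determine the exact worst-case distribution of $K$ for the original method, and prove that it needs $n=\Omega(\log m/\eps^2)$.

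\subsection{Structure}
Section \ref{sec:form} gives the assumptions and two ways of generating cuts. Section \ref{sec:theory} presents the algorithms and their guarantees. Section \ref{sec:size} discusses the sample size and states the lower bound. The longer proofs are in the appendices.

\subsection{Literature}
Subsampled cuts have since been applied to network design by \citet{bcpp}. For continuous problems, \citet{blz} analyze sampled L-shaped methods, with a failure probability proportional to the number of outer iterations, and \citet{lmz} control the noise in a maximum of aggregated cuts. \citet{lec} treats sampled cuts in multistage problems by giving each cut its own share of the failure probability. Our analysis takes no union bound over the cuts.

One can also fix a single subsample and solve the resulting problem exactly. For pure integer problems, $O(M^2\log(m/\delta)/\eps^2)$ points suffice \citep{ksh}. \citet{czmb} recently found tight sample sizes for several classes of problems with integer variables. These results count distinct data points, whereas a cutting plane method evaluates each of them again for each of up to $m$ cuts. We count evaluations.

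If cuts are ignored, a pure integer problem becomes a best-arm problem. Median elimination solves it with $O(m\log(1/\delta)/\eps^2)$ evaluations \citep{emm}, which is optimal \citep{mt}, and we use it as a subroutine. Our $\alpha$ is an analogue of the independence number of a feedback graph \citep{ms,chk}. In that model, the quantity $\alpha\log(em/\alpha)$ appears in the regret bound of \citet{eecc}, and \citet{chz} determine the best-arm complexity for disjoint cliques at fixed confidence. The pure integer part of our lower bound transfers the bounds of \citet{chz} and \citet{mt} to convex problems. The upper bounds do not transfer directly. They rely on unbiased side observations and on a list of all arms, while a cut gives only a lower estimate with unknown slack, and $\cZ$ is too large to list.

Our sampling and reweighting scheme follows \citet{cla}, with a symmetry argument of the kind in \citet{gw}. The randomized master problem uses min-wise hashing \citep{bcfm}.

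\section{Problem Formulation and Examples}\label{sec:form}

For $S\subseteq[N]=\{1,\dots,N\}$, let $f(z,\theta;S)$ be the objective built from the data indexed by $S$. The objective of \eqref{eq:problem} is $f(z,\theta;[N])$. Put
\[
\Theta(z)=\{\theta\in\Theta:g(z,\theta)\le0\},\qquad v_S(z)=\min_{\theta\in\Theta(z)}f(z,\theta;S),\qquad v=v_{[N]}.
\]
Fix an optimal solution $(z^*,\theta^*)$, with value $v^*$. All ties are broken by fixed rules.

\begin{assumption}[Convexity]\label{a1}
The components of $g$, and $f(\cdot,\cdot;S)$ for each nonempty $S$, are convex and differentiable on $\conv(\cZ)\times\Theta$.
\end{assumption}

\begin{assumption}[Compactness]\label{a2}
$\cZ$ has $m<\infty$ elements, $\Theta$ is compact and convex, and $\Theta(z)\ne\emptyset$ for each $z\in\cZ$.
\end{assumption}

\begin{assumption}[Value Concentration]\label{a3}
For all $z\in\cZ$, $\theta\in\Theta$, $n\le N$ and $t>0$, a uniformly random $n$-subset $S$ satisfies
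\[
\P\big(|f(z,\theta;S)-f(z,\theta;[N])|>t\big)\le2\exp(-nt^2/M^2).
\]
\end{assumption}

Assumption \ref{a3} follows from the first half of the concentration assumption of \citet{bl}. We drop the second half, which concerns gradients. They state convexity for the full data set, while we use it for subsamples too, as holds in their regression, support vector machine and knapsack examples. Feasibility of the subproblems is implicit in their algorithm. If some assignments are infeasible, Theorem \ref{th:main} still applies, with $\cZ$ the set of feasible assignments and $m$ any upper bound on its size.

Our algorithm reaches the data only through a \emph{cut routine}. Given $y\in\cZ$ and a random batch $S$, the routine returns an affine function $\ell_{y,S}\le f(\cdot,\cdot;S)$ and the number
\[
u_S(y)=\min_{\theta\in\Theta(y)}\ell_{y,S}(y,\theta).
\]
On request it also returns a point $\theta_S(y)\in\Theta(y)$, which may depend on a parameter $\lambda>0$. Its errors are
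\[
X_1=f(z^*,\theta^*;S)-v^*,\qquad X_2=u_S(y)-v(y),\qquad X_3=f(y,\theta_S(y);[N])-v(y).
\]
Each of the two routines below has an \emph{effective dimension} $\kappa$ such that, for all $y$, all batch sizes $n$ and all $\lambda>0$,
\begin{equation}\label{eq:mgf}
\E\exp(\lambda|X_i|)\le\exp\big(c(1+\kappa)+c\lambda^2M^2/n\big),\qquad i=1,2,3.
\end{equation}
Here $c\ge1$ is an absolute constant.

\subsection{Data-Driven Risk Minimization}
Suppose that $f(\cdot,\cdot;S)$ is the average of losses $l_i$ over $i\in S$, that $\|\nabla_\theta l_i\|_2\le G$, and that $\Theta$ has diameter at most $D$. The \emph{one-pass routine} draws $S=(i_1,\dots,i_n)$ with replacement. Starting from a fixed $\theta_1\in\Theta(y)$, it lets $\theta_{t+1}$ be the projection of
\[
\theta_t-\frac{D}{G\sqrt n}\nabla_\theta l_{i_t}(y,\theta_t)
\]
onto $\Theta(y)$. The cut $\ell_{y,S}$ is the average over $t\le n$ of the tangent planes of $l_{i_t}$ at $(y,\theta_t)$, and $\theta_S(y)$ is the average of the $\theta_t$. Averaged planes of this kind were used as lower bounds by \citet{lns}.

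\begin{lemma}\label{lem:sgd}
The one-pass routine satisfies \eqref{eq:mgf} with $\kappa=(GD/M)^2$.
\end{lemma}

\begin{proof}
Expanding $\|\theta_{t+1}-\theta\|^2$ and summing, as in \citet{zin}, gives
\[
\sum_{t=1}^n\nabla_\theta l_{i_t}(y,\theta_t)^T(\theta_t-\theta)\le GD\sqrt n\qquad\text{for all }\theta\in\Theta(y).
\]
Let $\theta^\circ$ attain $v(y)$. Put $Y=\frac1n\sum_t\big(l_{i_t}(y,\theta_t)-f(y,\theta_t;[N])\big)$ and $Y'=f(y,\theta^\circ;S)-v(y)$. By convexity,
\[
f(y,\theta_S(y);[N])+Y-GD/\sqrt n\ \le\ u_S(y)\ \le\ v(y)+Y'.
\]
Since $X_3\ge0$, both $|X_2|$ and $X_3$ are at most $|Y|+|Y'|+GD/\sqrt n$.

Each of $Y$, $Y'$ and $X_1$ is an average of $n$ martingale differences. By Assumption \ref{a3} for batches of size one, these have conditional tails at most $2e^{-t^2/M^2}$. Each average therefore has moment generating function $\exp(O(\lambda^2M^2/n))$. The claim follows from Cauchy--Schwarz and $\lambda GD/\sqrt n\le\kappa+\lambda^2M^2/n$.
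\end{proof}

\subsection{Non-Separable Objectives}
The \emph{NLP routine} needs only Assumptions \ref{a1}--\ref{a3}, so it allows biased estimates such as those of sparse regression. It draws $S$ without replacement, taking $S=[N]$ if $n\ge N$. It minimizes $f(y,\cdot;S)$ over $\Theta(y)$ and returns the tangent plane at the minimizer. This is the cut used by \citet{bl}. First-order optimality gives $u_S(y)=v_S(y)$.

The minimizer depends on $S$, so Assumption \ref{a3} cannot be applied at it. We take $\theta_S(y)$ instead to be the mean of the density on $\Theta(y)$ proportional to $\exp(-4\lambda f(y,\cdot;S))$, in the spirit of the Gibbs estimators of \citet{cat}. This point is needed only in the last line of our algorithm.

\begin{lemma}\label{lem:nlp}
The NLP routine satisfies \eqref{eq:mgf} with $\kappa=p_2$.
\end{lemma}

The proof, in Appendix \ref{app:nlp}, uses neither a Lipschitz constant nor the diameter of $\Theta$.

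\section{Stochastic Cutting Planes and Theoretical Results}\label{sec:theory}

Algorithm \ref{alg:old} restates the method of \citet{bl}, with a known lower bound $lb\le v^*$. Their master problem also linearizes $g$. Our analysis covers that version whenever the subproblem solutions satisfy the KKT conditions, which is the usual requirement for outer approximation.

\begin{algorithm}[ht]
\caption{Stochastic cutting planes of Bertsimas and Li.}\label{alg:old}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Minimize the maximum of $lb$ and all earlier cuts over the feasible set.
\State Let $z_t$ be the integer part of the solution and $\eta_t$ its value.
\State Run the NLP routine at $z_t$ on a fresh batch $S_t$.
\State \textbf{if} $\eta_t\ge v_{S_t}(z_t)$ \textbf{then} stop with $K=t$, \textbf{else} add the cut $\ell_{z_t,S_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In this method, one unlucky cut can exclude $z^*$ permanently. We make three changes.

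First, cuts are generated in rounds, and the cuts of a round share one batch. For $J\subseteq\cZ$, define the model
\[
F_{J,S}(z)=\min_{\theta\in\Theta(z)}\max_{y\in J}\ell_{y,S}(z,\theta),
\]
with $F_{\emptyset,S}=-\infty$. It is nondecreasing in $J$, and
\begin{equation}\label{eq:model}
F_{J,S}(y)\ge u_S(y)\quad(y\in J),\qquad F_{J,S}(z^*)\le f(z^*,\theta^*;S).
\end{equation}
Thus a single random variable controls all the cuts of a round at $z^*$.

Second, cuts are soft. An assignment that is cut off in a round receives a \emph{strike}, and $s(z)$ counts its strikes.

Third, the master problem is randomized. For a run of $R$ rounds, choose a prime $P\ge4m2^R$ larger than every coordinate difference in $\cZ$. Draw $a_0$ and the entries of a vector $a$ independently and uniformly modulo $P$, and solve
\begin{equation}\label{eq:master}
\min_{z\in\cZ}\ s(z)+\lceil\log_2h(z)\rceil,\qquad h(z)=1+\big((a^Tz+a_0)\bmod P\big).
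\end{equation}
This needs no list of $\cZ$. Each earlier round contributes one copy of $\theta$ and one binary variable that switches its cuts off. The hash is $h=1+a^Tz+a_0-Pt$ with $t$ integer and $1\le h\le P$. Its rounded logarithm is the least value of $\sum_jj\sigma_j$ over binary $\sigma_0,\dots,\sigma_{\lceil\log_2P\rceil}$ with $\sum_j\sigma_j=1$ and $h\le\sum_j2^j\sigma_j$. So \eqref{eq:master} involves no data, and it is a mixed-integer linear problem whenever the constraints of \eqref{eq:problem} are linear.

We also use the following form of median elimination, called $\textsc{Select}(A,j)$. It runs stages $i=0,1,\dots$ until one element of $A$ remains. Stage $i$ averages $u_S(y)$, for each $y\in A$, over $j(i+1)$ fresh batches of size $\lceil(3/2)^in\rceil$. It keeps the $\lceil|A|/2\rceil$ elements with the smallest averages.

The full method is Algorithm \ref{alg:new}. Outside \textsc{Select}, batches have size $n$. We set
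\[
\Delta=\frac{\eps}{40},\qquad L=\frac{n\Delta^2}{8cM^2},\qquad\lambda=\frac{2L}{\Delta}.
\]

\begin{algorithm}[ht]
\caption{Reweighted stochastic cutting planes, with inputs $\eps$, $n$ and an integer $\rho\ge1$.}\label{alg:new}
\begin{algorithmic}[1]
\For{$k=2^{10},2^{11},\dots$ with $k<m$}\Comment{phase $k$}
\State $\rho_k\gets\rho+\lceil\log_2(m/k)\rceil$,\quad $R\gets32\rho_k$,\quad $s\gets0$.
\For{$r=1,\dots,R$}\Comment{round $r$}
\State Obtain $x_1,\dots,x_{1024},y_1,\dots,y_k$ from independent copies of \eqref{eq:master}.
\State Draw one fresh batch $S$ and run the cut routine at all these points.
\State $J\gets\{y_1,\dots,y_k\}$,\quad $U_r\gets\min_ju_S(x_j)$, attained at $\hat x_r$.
\State Give a strike to every $z$ with $F_{J,S}(z)>U_r-\eps/2-3\Delta$.\Comment{store the cuts}
\EndFor
\State $\bar U\gets$ the $(R/2)$th smallest $U_r$,\quad $A\gets\{z:s(z)\le3R/4\}$.
\If{$|A|\le k$}\Comment{at most $k+1$ integer problems}
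\State $B\gets$ eight independent uniform draws from $\hat x_1,\dots,\hat x_R$.
\State $\tilde z\gets\textsc{Select}(A\cup B,\rho_k)$.
\State $\hat u\gets$ the average of $u_S(\tilde z)$ over $\rho_k$ fresh batches.
\State \textbf{if} $\hat u\le\bar U+13\Delta$ \textbf{then} go to line \ref{ln:out}.
\EndIf
\EndFor
\State $\tilde z\gets\textsc{Select}(\cZ,\rho)$.\label{ln:all}
\State \Return $\tilde z$ and the average $\tilde\theta$ of $\theta_S(\tilde z)$ over $\rho$ fresh batches.\label{ln:out}
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{definition}
A nonempty set $I\subseteq\cZ$ is \emph{irredundant} for a batch $S$ if
\[
F_{I\setminus\{z\},S}(z)<\min_{y\in I}u_S(y)-\eps/2\qquad\text{for all }z\in I.
\]
Let $\alpha(S)$ be the largest size of such a set, and let $\alpha=\E[\alpha(S)]$ for a batch of size $n$.
\end{definition}

If the deterministic method is run on the data $S$ with $\cZ$ replaced by an irredundant set, it must cut at every point before its model certifies accuracy $\eps/2$. So for the NLP routine, $\alpha(S)$ is at most the number of cuts that method needs on the worst subset of $\cZ$.

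For Algorithm \ref{alg:new}, let $K$ be the number of calls to the cut routine, and let the \emph{work} $T$ be the sum of the batch sizes requested in these calls. Then $K\le T/n$, and the number of integer problems solved is $O(K)$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{a1}--\ref{a3} hold, and run Algorithm \ref{alg:new} with either cut routine and $n\ge C(1+\kappa)M^2/\eps^2$. Then $T/n\le C\rho m$ always, and
\[
\E[K]\le\frac{\E[T]}{n}\le C\alpha\Big(\rho+\log\frac m\alpha\Big).
\]
The output is feasible, and
\[
\P\big(f(\tilde z,\tilde\theta;[N])>v^*+\eps\big)\le\exp\Big(\frac{-\rho n\eps^2}{CM^2}\Big).
\]
Suppose in addition that $p_2=0$, that the NLP routine is used, and that $\ell_{y,S}(z)-\ell_{y,[N]}(z)$ obeys the tail bound of Assumption \ref{a3} for all $y,z\in\cZ$. Then $\alpha$ may be replaced by its full-data value $\alpha([N])$.
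\end{theorem}

The proof is in Appendix \ref{app:main}. Taking $\rho=1$ gives \eqref{eq:ours}. The additional tail bound follows from the gradient assumption of \citet{bl}, with its constant $M'$, after $M$ is enlarged to $M+M'\sqrt{p_1}\operatorname{diam}(\cZ)$.

The parameter $\alpha$ can be far smaller than $m$. It equals $1$ for linear objectives. If $p_2=0$ and $\cZ$ splits into $k$ classes within which the linearization error is at most $\eps/2$, then $\alpha(S)\le k$.

There is also a bound that holds for every objective: irredundant sets are in convex position. Indeed, $F_{\{z\},S}$ is convex on $\conv(\cZ)$ and equals $u_S(z)$ at $z$. If $z\in\conv(I\setminus\{z\})$, then some other $y\in I$ has $F_{\{z\},S}(y)\ge u_S(z)$, so $I$ is not irredundant. With one integer variable this gives $\alpha\le2$, and \eqref{eq:ours} allows $O(\log m)$ cuts. A $p$-dimensional lattice polytope of volume $V$ has $O_p(V^{(p-1)/(p+1)})$ vertices \citep{and}. So if $\cZ$ is the set of integer points of a box of fixed dimension, \eqref{eq:ours} allows $O(m^{(p_1-1)/(p_1+1)}\log m)$ cuts.

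We next give a sharp analysis of the original method. Define
\[
\Phi(m)=\sum_{j\ge0}\ \prod_{i=1}^j\frac m{m+i}=\sqrt{\frac{\pi m}2}+\frac13+O(m^{-1/2}),
\]
where the expansion is from \citet[Section 1.2.11.3]{knu}.

\begin{theorem}\label{th:old}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg:old} has the following properties.
\begin{enumerate}
\item[(a)] For all $j\ge0$, $\P(K>m+j)\le\prod_{i=1}^j\frac m{m+i}$. Hence $\E[K]\le m+\Phi(m)$.
\item[(b)] $\P(v(z_K)>v^*+\eps)\le2\,\E[K]\exp\big(c(1+p_2)-n\eps^2/(16cM^2)\big)$.
\item[(c)] For all $m$ and $n$, there are pure integer instances with $M=1$ on which the bounds in (a) become equalities as $N\to\infty$.
\item[(d)] For all $m$, $n$ and $\eps\le1/12$, there are pure integer instances with $M=1$ on which $K>m$ and, as $N\to\infty$, the limiting probability that $z_K$ is $\eps$-optimal is at most $e^{24n\eps^2}\sqrt{\Phi(m)/m}$.
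\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:old}. Parts (a) and (c) replace $(e-1)m+1$ by the exact worst case. Part (b) concerns the integer part only. The proof of \eqref{eq:bl} applies pointwise concentration at a continuous solution fitted to the same batch, a step we avoid; line \ref{ln:out} of Algorithm \ref{alg:new} can supply the continuous part instead. By (d), the original method needs work $\Omega(m\log m/\eps^2)$ to succeed with constant probability, where Algorithm \ref{alg:new} needs $O(m/\eps^2)$.

\section{Sample Size Selection}\label{sec:size}

Let $\eps\le M$ and $\delta\le1/2$. Choose $n=\lceil C(1+\kappa)M^2/\eps^2\rceil$ and $\rho=\lceil\log(1/\delta)/(1+\kappa)\rceil$. This value of $n$ does not depend on $N$, $m$, $p_1$ or $\delta$. By Theorem \ref{th:main}, the output is $\eps$-optimal with probability at least $1-\delta$, and
\begin{equation}\label{eq:work}
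\E[T]=O\Big(\frac{\alpha M^2}{\eps^2}\Big((1+\kappa)\log\frac{em}\alpha+\log\frac1\delta\Big)\Big).
\end{equation}

We compare this with arbitrary randomized algorithms for objectives that are averages of losses. In one unit of work, an algorithm picks $i\in[N]$ and $z\in\conv(\cZ)$, and learns $l_i$ and its gradient on all of $\{z\}\times\Theta$. Either cut routine can be run with $|S|$ such units.

\begin{theorem}\label{th:lower}
There are absolute constants $M_0,c_0>0$ with the following property. Let $\alpha\ge2$ be an integer dividing $m$, and let $p_2\ge0$, $\eps\le1/8$ and $\delta\le1/64$. Consider the risk minimization instances with these values of $m$ and $p_2$ that satisfy Assumptions \ref{a1}--\ref{a3} with $M=M_0$ and have $\alpha(S)\le\alpha$ for all $S$. Any algorithm that is $\eps$-optimal with probability at least $1-\delta$ on each of them has expected work at least
\[
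\frac{c_0\,\alpha}{\eps^2}\Big(p_2+\log\frac m\alpha+\log\frac1\delta\Big)
\]
on one of them.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Here $N$ and $p_1$ are unrestricted, and other values of $M$ follow by scaling. The bound matches \eqref{eq:work} when $p_2$ is bounded. It also matches for every $p_2$ when $\alpha$ is of order $m$, which is the worst case that \eqref{eq:bl} describes. In the remaining range, the two bounds differ by at most a factor $O(\min\{1+p_2,\log(em/\alpha)\})$, and we do not know which is right.

\section{Conclusions}
Shared batches, soft cuts and a randomized master problem remove the number of cuts and the dimension from the failure probability of stochastic cutting planes. They also give a cut count that adapts to the instance, and the resulting work is optimal in the worst case. These results are theoretical. Our constants are large, we have not tested the method, and $\alpha$ is a maximum over subsets of $\cZ$ that may exceed the cut counts seen in practice.

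\begin{thebibliography}{99}\small
\bibitem[Andrews(1963)]{and} Andrews GE (1963) A lower bound for the volume of strictly convex bodies with many boundary lattice points. Trans Amer Math Soc 106.
\bibitem[Bertsimas et~al.(2023)]{bcpp} Bertsimas D, Cory-Wright R, Pauphilet J, Petridis P (2023) A stochastic Benders decomposition scheme for large-scale data-driven network design. Optimization Online.
\bibitem[Bertsimas and Li(2021)]{bl} Bertsimas D, Li ML (2021) Stochastic cutting planes for data-driven optimization. arXiv:2103.02506, the version discussed here. Journal version: INFORMS J Comput (2022), doi:10.1287/ijoc.2022.1205.
\bibitem[Birge et~al.(2023)]{blz} Birge JR, Lu H, Zhou B (2023) On the convergence of L-shaped algorithms for two-stage stochastic programming. arXiv:2309.01244.
\bibitem[Broder et~al.(2000)]{bcfm} Broder AZ, Charikar M, Frieze AM, Mitzenmacher M (2000) Min-wise independent permutations. J Comput Syst Sci 60.
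\bibitem[Catoni(2007)]{cat} Catoni O (2007) PAC-Bayesian Supervised Classification. IMS Lecture Notes 56.
\bibitem[Chen et~al.(2023)]{chz} Chen H, He Y, Zhang C (2023) On interpolating experts and multi-armed bandits. arXiv:2307.07264.
\bibitem[Cheng et~al.(2026)]{czmb} Cheng H, Zheng Y, Molinaro M, Basu A (2026) Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.
\bibitem[Clarkson(1995)]{cla} Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. J ACM 42.
\bibitem[Cohen et~al.(2016)]{chk} Cohen A, Hazan T, Koren T (2016) Online learning with feedback graphs without the graphs. arXiv:1605.07018.
\bibitem[Duran and Grossmann(1986)]{dg} Duran MA, Grossmann IE (1986) An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Math Program 36.
\bibitem[Eldowa et~al.(2023)]{eecc} Eldowa K, Esposito E, Cesari T, Cesa-Bianchi N (2023) On the minimax regret for online learning with feedback graphs. NeurIPS.
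\bibitem[Even-Dar et~al.(2002)]{emm} Even-Dar E, Mannor S, Mansour Y (2002) PAC bounds for multi-armed bandit and Markov decision processes. COLT.
\bibitem[Fletcher and Leyffer(1994)]{fl} Fletcher R, Leyffer S (1994) Solving mixed integer nonlinear programs by outer approximation. Math Program 66.
\bibitem[G\"artner and Welzl(2001)]{gw} G\"artner B, Welzl E (2001) A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput Geom 25.
\bibitem[Hoeffding(1963)]{hoe} Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Amer Statist Assoc 58.
\bibitem[Kleywegt et~al.(2002)]{ksh} Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. SIAM J Optim 12.
\bibitem[Knuth(1997)]{knu} Knuth DE (1997) The Art of Computer Programming, vol 1, 3rd edn. Addison-Wesley.
\bibitem[Lan et~al.(2012)]{lns} Lan G, Nemirovski A, Shapiro A (2012) Validation analysis of mirror descent stochastic approximation method. Math Program 134.
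\bibitem[Lecl\`ere(2026)]{lec} Lecl\`ere V (2026) SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.
\bibitem[Liang et~al.(2025)]{lmz} Liang J, Monteiro RDC, Zhang H (2025) Multi-cut stochastic approximation methods for solving stochastic convex composite optimization. arXiv:2505.17463.
\bibitem[Mannor and Shamir(2011)]{ms} Mannor S, Shamir O (2011) From bandits to experts: on the value of side-observations. arXiv:1106.2436.
\bibitem[Mannor and Tsitsiklis(2004)]{mt} Mannor S, Tsitsiklis JN (2004) The sample complexity of exploration in the multi-armed bandit problem. J Mach Learn Res 5.
\bibitem[Wyner(1975)]{wyn} Wyner AD (1975) The common information of two dependent random variables. IEEE Trans Inf Theory 21.
\bibitem[Zinkevich(2003)]{zin} Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. ICML.
\end{thebibliography}

\appendix

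\section{Proof of Lemma \ref{lem:nlp}}\label{app:nlp}

Let $\phi=f(y,\cdot;[N])-v(y)$ and $\xi=f(y,\cdot;S)-f(y,\cdot;[N])$. On $\Theta(y)$ we have $\min\phi=0$ and $\min(\phi+\xi)=X_2$. Integrating the tail in Assumption \ref{a3} gives $\E\exp(n\xi(\theta)^2/(3M^2))\le2$ for each fixed $\theta$. Since $4\lambda|\xi|\le n\xi^2/(3M^2)+12\lambda^2M^2/n$,
\[
\E e^{4\lambda|\xi(\theta)|}\le H:=2\exp(12\lambda^2M^2/n).
\]
The same computation at $(z^*,\theta^*)$ proves the claim for $X_1$.

All integrals below are over $\Theta(y)$, with respect to Lebesgue measure on its affine hull (unit mass if it is a point). Let $d\le p_2$ be its dimension and put $\beta=2\lambda$. For a continuous convex $h$ with minimizer $\theta_0$, the substitution $\theta\mapsto(\theta+\theta_0)/2$ gives
\begin{equation}\label{eq:half}
\int e^{-2\beta h}\ \ge\ 2^{-d}e^{-\beta\min h}\int e^{-\beta h}.
\end{equation}
For $j=1,2$, let
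\[
I_j=\int e^{-j\beta\phi},\qquad W_j=I_j^{-1}\int e^{-j\beta\phi+2\beta|\xi|}.
\]
Then $W_j\ge1$, and $\E W_j\le H$ by Fubini's theorem. By \eqref{eq:half}, $I_1\le2^dI_2$.

Since $\phi\ge0$, we have $\int e^{-2\beta(\phi+\xi)}\le I_1W_1$. Jensen's inequality gives $\int e^{-\beta(\phi+\xi)}\ge I_1W_1^{-1/2}$. So \eqref{eq:half} with $h=\phi+\xi$ yields $e^{-\beta X_2}\le2^dW_1^{3/2}$. Taking square roots, $\E e^{-\lambda X_2}\le2^{d/2}H$. In the other direction, $X_2$ is at most the value of $\xi$ at a minimizer of $\phi$, so $\E e^{\lambda X_2}\le H$.

Finally, $\theta_S(y)$ is the mean of the density proportional to $e^{-2\beta(\phi+\xi)}$, and $e^{\beta\phi}$ is convex. Jensen's inequality, used for the mean and again in the denominator, gives
\[
e^{\beta X_3}\le\frac{\int e^{-\beta\phi-2\beta\xi}}{\int e^{-2\beta\phi-2\beta\xi}}\le\frac{I_1W_1}{I_2W_2^{-1}}\le2^dW_1W_2.
\]
By Cauchy--Schwarz, $\E e^{\lambda X_3}\le2^{d/2}H$. As $X_3\ge0$, this proves \eqref{eq:mgf}. \qed

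\section{Proof of Theorem \ref{th:main}}\label{app:main}

For $C$ large, the condition on $n$ gives $L\ge\max\{12,\,2c(1+\kappa)\}$. Put $q=e^{-L}$ and $\Delta_i=(2/3)^{i/2}\Delta$. Let $X$ be one of the three errors for a batch of size at least $(3/2)^in$. Then \eqref{eq:mgf} gives $\E\exp(2L|X|/\Delta_i)\le e^L$. By Markov's inequality, for $j$ independent copies,
\begin{equation}\label{eq:tail}
\P\Big(\frac1j\sum_{t=1}^j|X^{(t)}|>\Delta_i\Big)\le q^j.
\end{equation}
For $X_3$ we use this only with $i=0$, which agrees with our choice of $\lambda$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:select}
$\textsc{Select}(A,j)$ uses work $O(nj|A|)$. With probability at least $1-4q^j$, it returns $y$ with $v(y)\le\min_Av+11\Delta$.
\end{lemma}

\begin{proof}
If stage $i$ is run, it has at most $2^{1-i}|A|$ elements. The work bound follows because $\sum_i(i+1)(3/4)^i$ converges.

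Call an average in stage $i$ accurate if it is within $\Delta_i$ of $v(y)$. By \eqref{eq:tail} and Markov's inequality, with probability at least $1-3q^{j(i+1)}$ the best remaining element is accurate and fewer than half of the elements are inaccurate. Then some accurate element is kept. If the best one is discarded, this element has an average no larger than that of the best one. So the minimum of $v$ rises by at most $2\Delta_i$. To finish, note that $2\sum_i\Delta_i\le11\Delta$ and $\sum_i3q^{j(i+1)}\le4q^j$.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $w(z)=2^{-s(z)}$ and $W=\sum_zw(z)$. The law $\mu$ of the solution of \eqref{eq:master} satisfies $\mu(z)\ge w(z)/(16W)$ for all $z$.
\end{lemma}

\begin{proof}
The values $h(z)$ are uniform on $\{1,\dots,P\}$ and pairwise independent. A point $z$ is the unique solution if $h(z')\ge2h(z)w(z')/w(z)$ for all $z'\ne z$. Given $h(z)=j$, this fails with probability at most $2jW/(Pw(z))$. That is at most $1/2$ for $j\le j_0:=Pw(z)/(4W)$. Since $P\ge4m2^R$, we have $j_0\ge1$. Hence $\mu(z)\ge\lfloor j_0\rfloor/(2P)\ge j_0/(4P)$.
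\end{proof}

\begin{lemma}\label{lem:sample}
Fix a batch $S$. Let $x_1,\dots,x_{1024},y_0,\dots,y_k$ be independent and identically distributed on $\cZ$. With $J=\{y_1,\dots,y_k\}$ and $U(S)=\min_ju_S(x_j)$,
\[
\P\big(F_{J,S}(y_0)<U(S)-\eps/2\big)\le\frac1{1025}+\frac{\alpha(S)}{k+1}.
\]
\end{lemma}

\begin{proof}
By symmetry, $u_S(y_0)<U(S)$ has probability at most $1/1025$. Call an index $i\in\{0,\dots,k\}$ \emph{exposed} if
\[
u_S(y_i)\ge U(S)\qquad\text{and}\qquad F_{\{y_j:j\ne i\},S}(y_i)<U(S)-\eps/2.
\]
By \eqref{eq:model}, exposed indices carry distinct points. By monotonicity of the model, these points form an irredundant set. So at most $\alpha(S)$ indices are exposed. By symmetry, index $0$ is exposed with probability at most $\alpha(S)/(k+1)$.
\end{proof}

Call a round \emph{valid} if its batch satisfies $f(z^*,\theta^*;S)\le v^*+\Delta$ and $|u_S(x_j)-v(x_j)|\le\Delta$ for all $j\le1024$. Call a phase \emph{clean} if the following hold:
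\begin{itemize}
\item fewer than $R/4$ of its rounds are invalid;
\item its call to \textsc{Select}, if made, meets the bound of Lemma \ref{lem:select};
\item its value $\hat u$, if computed, is within $\Delta$ of $v(\tilde z)$.
\end{itemize}

\begin{lemma}\label{lem:clean}
Given that phase $k$ starts, it is clean with probability at least $1-6q^{\rho_k}$.
\end{lemma}

\begin{proof}
The batch of a round is independent of the past and of the $x_j$. By \eqref{eq:tail}, each round is invalid with conditional probability at most $1025q$. So $R/4$ or more rounds are invalid with probability at most
\[
2^R(1025q)^{R/4}=(16400q)^{8\rho_k}\le q^{\rho_k},
\]
because $q\le e^{-12}$. The other two conditions fail with probability at most $4q^{\rho_k}$ and $q^{\rho_k}$.
\end{proof}

\subsection{Proof of Finiteness}

We show that a phase with $k\ge1024\alpha$ ends the loop with probability at least $3/4$.

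Condition on the history before a round, and let $y_0\sim\mu$ be one more independent draw. If $y_0$ receives no strike, the event of Lemma \ref{lem:sample} occurs. Averaging over $S$,
\begin{equation}\label{eq:nostrike}
\P(y_0\text{ receives no strike})\le\frac1{1025}+\frac{\alpha}{k+1}\le\frac1{256}.
\end{equation}

Under the additional hypotheses of the theorem, the bound $1/256$ also holds for $k\ge1024\,\alpha([N])$. To see this, apply Lemma \ref{lem:sample} to $[N]$. Outside its event, some $y_i$ satisfies $\ell_{y_i,[N]}(y_0)\ge U([N])-\eps/2$. This $y_i$, and the $x_j$ attaining $U([N])$, can be chosen independently of $S$. So with probability at least $1-2q$, both
\[
\ell_{y_i,S}(y_0)\ge\ell_{y_i,[N]}(y_0)-\Delta\qquad\text{and}\qquad U(S)\le U([N])+\Delta.
\]
In that case $F_{J,S}(y_0)\ge U(S)-\eps/2-2\Delta$, and $y_0$ receives a strike. Finally, $1/1025+1/1024+2q\le1/256$. The rest of the proof is the same for $\alpha$ and for $\alpha([N])$.

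By Lemma \ref{lem:hash} and \eqref{eq:nostrike}, the expected share of the weight $W$ that receives no strike is at most $1/16$. A strike halves a weight. So each round multiplies $W$ by at most $17/32$ in conditional expectation. Initially $W\le m$, and each element of $A$ has final weight at least $2^{-3R/4}$. Since $(2^{3/4}\cdot17/32)^{32}<1/16$,
\[
\E|A|\le m\,\big(2^{3/4}\cdot17/32\big)^R\le m\,16^{-\rho_k}\le k/16.
\]
Thus $|A|>k$ has probability at most $1/16$.

If fewer than $R/4$ rounds are invalid, then at least $R/4$ valid rounds have $U_r\le\bar U$. Each of them has $v(\hat x_r)\le\bar U+\Delta$. The set $B$ misses all of these with probability at most $(3/4)^8$. If $B$ contains one, $|A|\le k$, and the phase is clean, then $v(\tilde z)\le\bar U+12\Delta$ and $\hat u\le\bar U+13\Delta$. The loop therefore continues with probability at most $1/16+(3/4)^8+6q\le1/4$.

Phase $k$ uses work $O(nk\rho_k)$. Lines \ref{ln:all} and \ref{ln:out} use $O(nm\rho)$ and $n\rho$. The sum of $k\rho_k$ over powers of two below $m$ is $O(m\rho)$, so $T=O(nm\rho)$ always.

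For the expectation, regard line \ref{ln:all} as a last phase, indexed by the first $k\ge m$ in the sequence $2^{10},2^{11},\dots$, with work $O(nk\rho)$. Let $k_0$ be the least power of two with $k_0\ge1024\alpha$, and let $\Lambda=\rho+1+\log_2(m/\alpha)$. For $i\ge0$, phase $2^{-i}k_0$ uses work $O(n2^{-i}k_0(\Lambda+i))$. Phase $2^ik_0$ uses work $O(n2^ik_0\Lambda)$ and is reached with probability at most $4^{-i}$. Both series sum to $O(n\alpha\Lambda)$, as required.

\subsection{Proof of Feasibility and Optimality}

The point $\tilde\theta$ is an average of points of the convex set $\Theta(\tilde z)$, so the output is feasible.

Suppose that a clean phase ends the loop. If $z^*\in A$, then $v(\tilde z)\le v^*+11\Delta$. If $z^*\notin A$, then $z^*$ escapes a strike in fewer than $R/4$ rounds. Fewer than $R/4$ rounds are invalid, and at least $R/2$ have $U_r\ge\bar U$. So some valid round with $U_r\ge\bar U$ gives $z^*$ a strike. In that round, by \eqref{eq:model},
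\[
v^*+\Delta\ \ge\ F_{J,S}(z^*)\ >\ \bar U-\eps/2-3\Delta.
\]
Together with $v(\tilde z)\le\hat u+\Delta\le\bar U+14\Delta$, this gives
\begin{equation}\label{eq:good}
v(\tilde z)\le v^*+\eps/2+18\Delta.
\end{equation}
Hence \eqref{eq:good} holds in both cases.

The numbers $\rho_k$ are distinct integers, each at least $\rho+1$. By Lemma \ref{lem:clean}, some phase is not clean with probability at most $6q^{\rho+1}/(1-q)\le q^\rho$. If line \ref{ln:all} is reached, \eqref{eq:good} fails with probability at most $4q^\rho$. By convexity and \eqref{eq:tail} for $X_3$, we have $f(\tilde z,\tilde\theta;[N])\le v(\tilde z)+\Delta$ except with probability $q^\rho$.

Since $\eps/2+19\Delta<\eps$, the output is $\eps$-optimal except with probability $6q^\rho\le e^{-\rho L/2}$. This is the stated bound, because $L=n\eps^2/(12800\,cM^2)$. \qed

\section{Proof of Theorem \ref{th:old}}\label{app:old}

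\subsection{Proof of the Upper Bounds}

We use two properties of the master problem:
\begin{equation}\label{eq:props}
\eta_t\ge v_{S_i}(z_i)\ \text{ if $i<t$ and $z_i=z_t$},\qquad
\eta_t\le\max\Big\{v^*,\ \max_{i<t}f(z^*,\theta^*;S_i)\Big\}.
\end{equation}
The first follows from first-order optimality of the subproblem solution, or from its KKT conditions if $g$ is linearized. The second follows by evaluating the cuts at $(z^*,\theta^*)$.

(a) For each $z$, use the randomized quantile transform to couple a batch $S$ with a standard exponential variable $E$, so that $v_S(z)$ is a nondecreasing function of $E$. Let the algorithm keep adding cuts after its stopping time, and let $E_t$ be the variable attached to $(z_t,S_t)$. Let $\tau_t=E_i$ for the latest $i<t$ with $z_i=z_t$, and let $\tau_t=0$ on a first visit. By \eqref{eq:props}, $K>m+j$ implies, almost surely, that $E_t>\tau_t$ for all $t\le m+j$.

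Given the past, the law of $E_t$ restricted to $(\tau_t,\infty)$ is $e^{-\tau_t}$ times the law of $\tau_t$ plus a standard exponential. Define a second process, with expectation $\E'$, in which $E_t$ equals $\tau_t$ plus a fresh standard exponential, and $S_t$ is drawn from its conditional law given $(z_t,E_t)$. Then
\[
\P(K>m+j)\le\P(E_t>\tau_t\text{ for all }t\le m+j)=\E'\exp\Big(-\sum_{t\le m+j}\tau_t\Big).
\]

The second process can be generated from $m$ independent Poisson processes of rate one, by letting the $i$th visit to $z$ read the $i$th point of the process of $z$. Their union is a Poisson process of rate $m$, with points $\Gamma_1<\Gamma_2<\cdots$. At least $j$ of the first $m+j$ iterations are repeat visits, and their values $\tau_t$ are distinct points of the union. Hence $\sum_t\tau_t\ge\Gamma_1+\dots+\Gamma_j$.

The last sum has the law of $\sum_{i\le j}iG_i$, with $G_i$ independent exponentials of rate $m$. As $\E e^{-iG_i}=m/(m+i)$, the tail bound follows. Summing the tails gives $\E[K]\le m+\Phi(m)$.

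(b) Call iteration $t$ bad if $v_{S_t}(z_t)<v(z_t)-\eps/2$ or $f(z^*,\theta^*;S_t)>v^*+\eps/2$. If no $t\le K$ is bad, then \eqref{eq:props} gives
\[
v(z_K)\le v_{S_K}(z_K)+\eps/2\le\eta_K+\eps/2\le v^*+\eps.
\]
The point $z_t$ and the event $\{K\ge t\}$ are determined before $S_t$ is drawn. By Lemma \ref{lem:nlp} with $\lambda=n\eps/(4cM^2)$, iteration $t$ is bad with conditional probability at most $2\exp(c(1+p_2)-n\eps^2/(16cM^2))$. Multiply by $\P(K\ge t)$ and sum over $t$.

\subsection{A Family of Hard Instances}\label{app:family}

Let $Y$ be a set of binary vectors of equal length, and let $e_1,\dots,e_\nu$ be the unit vectors of $\mathbb R^\nu$. Put $\cZ=Y\times\{e_1,\dots,e_\nu\}$ and write $z=(z',z'')$. The assignments with $z'=y$ form \emph{group} $y$. Let $\Theta$ be a compact convex subset of the unit ball of $\mathbb R^p$. There are no further constraints.

A data point consists of one \emph{block} $(a_y,b_y)\in[0,1]^\nu\times[-1,1]^p$ for each $y\in Y$. Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. With $\omega=1+\sqrt p$, the loss of a data point is
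\[
l(z,\theta)=\sum_{y\in Y}\psi\big(\omega+a_y^Tz''+b_y^T\theta-4\omega\|z'-y\|_1\big).
\]
On the unit cube, $\|z'-y\|_1$ is affine in $z'$, so $l$ is convex and differentiable. We record three properties.
\begin{enumerate}
\item[(i)] The term of $y$ and its gradient vanish unless $\|z'-y\|_1<1/2$, which holds for at most one $y$. So a unit of work reveals at most one block.
\item[(ii)] On group $y$, the argument of $\psi$ is at least $1$, and $l=\omega-1/2+a_y^Tz''+b_y^T\theta\ge1/2$. A cut at any point of the group is exact on the whole group. So an irredundant set meets each group at most once, and $\alpha(S)\le|Y|$.
\item[(iii)] A cut at a point of one group is negative on all other groups.
\end{enumerate}

\subsection{Proof of the Lower Bounds}

Take $\nu=1$, $p=0$, $|Y|=m$ and $lb=0$. Assumption \ref{a3} holds with $M=1$ by Hoeffding's inequality. By (ii) and (iii), the algorithm first visits each assignment once without stopping. After that it always revisits the assignment whose largest observed value is smallest, and it continues exactly when the new value is larger.

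Let the empirical distribution of the data converge weakly to a product of densities on $[0,1]^m$. In the limit, the values seen at successive visits to the different assignments are independent and have no ties. Any fixed number of iterations is determined by finitely many comparisons between these values. Together with (a), this shows that the probabilities considered below converge to those of the limit.

(c) Let all coordinates be uniform. The values then have one common continuous law. So $K>m+j$ holds exactly when $E_t>\tau_t$ for all $t\le m+j$. In the second process, the repeat visits use $\Gamma_1,\Gamma_2,\dots$ in order. Every inequality in the proof of (a) is then an equality.

(d) Give the coordinate of one assignment $z^*$ the density $1+12\eps(1-2a)$ on $[0,1]$, and keep the others uniform. Its mean is $1/2-2\eps$, so $z^*$ is the only $\eps$-optimal assignment for large $N$.

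The algorithm returns $z^*$ only if it visits $z^*$ twice. This event depends only on the first value seen at $z^*$ and on the values of the other assignments. If all coordinates were uniform, its probability would be at most $\E[K-m]/m=\Phi(m)/m$, by symmetry. The likelihood ratio of the first batch at $z^*$ has second moment $(1+48\eps^2)^n\le e^{48n\eps^2}$. Cauchy--Schwarz gives the claim. \qed

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Use the family of Appendix \ref{app:family} with $|Y|=\alpha$, $\nu=m/\alpha$ and $p=p_2$. Each group is assigned a block distribution with independent coordinates and finite support, taken from a finite list. Its $N$ blocks are then drawn independently from that distribution.

Call the data \emph{typical} if no block value has empirical frequency more than twice its probability, and the objective is within $\eps/4$ of its expectation on $\cZ\times\Theta$. The data are atypical with probability exponentially small in $N$.

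Typical data satisfy Assumption \ref{a3} with an absolute constant $M_0$. Indeed, since $\|\theta\|_2\le1$, the variable $a_y^Te_j+b_y^T\theta$ is sub-Gaussian about its mean, with an absolute constant, under the block distribution. Its tails under the empirical distribution are at most twice as large, so the same holds there. The moment generating function of a sum sampled without replacement is at most that of a sum sampled with replacement \citep[Theorem 4]{hoe}, and the claim follows.

Let $T_y$ be the number of distinct blocks of group $y$ that the algorithm reads. By (i), the work is at least $\sum_yT_y$. We may suppose that a read reveals a whole block, and that new reads in a group reveal an i.i.d.\ sequence of blocks in order. For large $N$, the algorithm errs with probability at most $2\delta$ under each law used below. Also $\sum_yT_y\le\alpha N$, so atypical data contribute $o(1)$ to its expectation. It therefore suffices to prove each of the three terms of the bound for $\E\sum_yT_y$ under some law.

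\paragraph{The term $\log(1/\delta)$.}
Set $b_y=0$. Under $\P_0$, all coordinates of all $a_y$ are fair bits. Under $\P_z$, the coordinate of assignment $z$ has mean $1/2-2\eps$ instead. Then the output $\tilde z$ satisfies $\P_z(\tilde z\ne z)\le2\delta$.

All groups but at most one contain a $z$ with $\P_0(\tilde z\ne z)\ge1/2$. Take such a $z$, in group $y$. Each block of that group contributes relative entropy $-\frac12\log(1-16\eps^2)\le16\eps^2$, and other blocks contribute none. The chain rule and the data processing inequality give
\[
16\eps^2\,\E_0T_y\ \ge\ \frac12\log\frac1{2\delta}-\log2\ \ge\ \frac14\log\frac1\delta.
\]
Sum over at least $\alpha/2$ groups.

\paragraph{The term $\log\nu$.}
We may assume $\nu\ge256$, since otherwise the previous term dominates up to a constant. Keep the same laws, fix a group $y$, and let $t=\lfloor\log\nu/(32\eps^2)\rfloor$. For $z$ in the group, let $\Lambda_z$ be the likelihood ratio of $\P_z$ to $\P_0$ on the first $t$ blocks of the group. Under $\P_0$, these ratios are independent, with mean $1$ and second moment $(1+16\eps^2)^t\le\sqrt\nu$.

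The events $\mathcal E=\{T_y\le t\}$ and $\mathcal E\cap\{\tilde z=z\}$ do not depend on later blocks of the group. The average of the $\Lambda_z$ has variance at most $\nu^{-1/2}$. Two applications of Cauchy--Schwarz give
\[
\P_0(\mathcal E)-\nu^{-1/4}\ \le\ \frac1\nu\sum_z\P_z(\mathcal E)\ \le\ 2\delta+\frac{\nu^{1/4}}\nu\sum_z\sqrt{\P_0(\tilde z=z)}.
\]
The last sum is at most $\sqrt\nu$. Hence $\P_0(\mathcal E)\le2\delta+2\nu^{-1/4}\le17/32$, and $\E_0T_y\ge\frac{15}{32}(t+1)$. Sum over all groups.

\paragraph{The term $p$.}
We may again assume $p\ge256$. Set $a_y=0$ and $\gamma=8\eps/\sqrt p$. For $\sigma\in\{\pm1\}^p$, consider blocks $b\in\{\pm1\}^p$ with independent coordinates and mean $-\gamma\sigma$. Let $t=\lfloor p/(4096\eps^2)\rfloor$. Let $Q_\sigma$ be the law of $t$ such blocks, and let $Q$ be the average of $Q_\sigma$ over all $\sigma$.

We use a soft covering argument in the manner of \citet{wyn}. Let $Q_+$ and $Q_-$ be the two possible laws of a single coordinate over $t$ blocks. Then
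\[
\chi^2\Big(Q_\pm\,\Big\|\,\frac{Q_++Q_-}2\Big)=\sum\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2=2-2(1-\gamma^2)^{t/2}\le2t\gamma^2.
\]
Let $\mathcal C$ be a list of $\lceil e^{p/16}\rceil$ independent uniform sign vectors, and let $Q_{\mathcal C}$ be the average of $Q_\sigma$ over the list. The entries of the list are independent, and both $Q_\sigma$ and $Q$ are products over the coordinates. Therefore
\[
\E\,\chi^2(Q_{\mathcal C}\|Q)\le\frac{(1+2t\gamma^2)^p}{|\mathcal C|}\le e^{128t\eps^2-p/16}\le e^{-p/32}.
\]
Fix a list that meets this bound, and let $\Theta=\conv(\mathcal C)/\sqrt p$.

Call $\sigma$ \emph{far} if $\sigma^T\sigma'\le p/2$ for all $\sigma'\in\mathcal C$. By Hoeffding's inequality, the share of sign vectors that are not far is at most $|\mathcal C|e^{-p/8}\le2e^{-p/16}$. So the average of $Q_\sigma$ over far vectors is within total variation distance $e^{-p/64}+2e^{-p/16}\le1/8$ of $Q_{\mathcal C}$.

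Under $\P_0$, each group independently receives a uniformly random far vector. Under $\P_y$, group $y$ receives a uniformly random member of $\mathcal C$ instead. The minimum over $\Theta$ of $(\E b)^T\theta$ is $-8\eps$ for a member of $\mathcal C$, and at least $-4\eps$ for a far vector. Thus under $\P_y$, the output lies outside group $y$ with probability at most $2\delta$. The event $\{T_y\le t,\ \tilde z\notin\text{group }y\}$ depends on group $y$ only through its first $t$ blocks. Hence
\[
\P_0(T_y\le t,\ \tilde z\notin\text{group }y)\le2\delta+1/8.
\]
At least $\alpha/2$ groups have $\P_0(\tilde z\notin\text{group }y)\ge1/2$. For each of them $\P_0(T_y>t)\ge1/3$. So $\E_0\sum_yT_y\ge\alpha(t+1)/6$, which is of order $\alpha p/\eps^2$.

The largest of the three lower bounds is at least a third of their sum, and the theorem follows. \qed

\end{document}
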